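# LINEAR PRICES FOR TIME-INVARIANT POWER MARKET PROBLEMS WITH INTEGRALITIES: A CLASSIFICATION AND AN EXPONENTIAL DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study markets with one good per hour and fixed integral demand, whose participants solve bounded mixed-integer linear problems with arbitrary linear costs. The feasible sets come from a catalogue that is invariant under time shifts and permits some adjustment of a single hour's output. If the catalogue contains hourly bids of one unit, we determine exactly when every feasible market has a competitive equilibrium with linear prices. The answer rests on a short explicit list of edge directions of the complete linear descriptions. For finite catalogues we prove a dichotomy: the worst-case number of copies of a market needed to obtain an equilibrium is either bounded independently of the horizon $T$, or it is $2^{\Theta(T)}$. We apply the results to power plants with startup costs and min-up/min-down constraints.

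*Key words and phrases.* Competitive equilibrium, Linear prices, Mixed-integer programming, Total unimodularity, Replica economies.

## 1. Introduction

Startup decisions and other integralities can prevent a power market from clearing at linear prices (Scarf 1994). Operators therefore resort to side payments (O'Neill et al. 2005; Gribik, Hogan, and Pope 2007). It is natural to ask for which technologies such payments are never needed.

Hümbs, Martin, and Schewe (2022) show that an equilibrium exists exactly if the central planner's problem, relaxed to the participants' complete linear descriptions, has a mixed-integer optimal solution. Related criteria are due to Bikhchandani and Mamer (1997) and Harks (2019). Hümbs, Martin, and Schewe deduce that totally unimodular participants coupled by a single good always have an equilibrium, and they observe that the argument fails for two goods. A day-ahead market, however, has one good for every hour. In their experiments with 24 hours, only a few instances have an equilibrium. Hübner (2026) gives lower bounds on the probability of existence in random markets, together with European data.

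For purely indivisible goods, the unimodularity theorem says that equilibria are guaranteed precisely when the directions in which participants change their bundles form a unimodular system (Danilov, Koshevoy, and Murota 2001; Baldwin and Klemperer 2019; Tran and Yu 2019). Such systems are very diverse (Seymour 1980). The theorem does not tell us which of them describe multi-period technologies, how divisible decisions enter, or how severe a failure is. On the last point, replicating a game suitably often restores a nonempty core (Kaneko and Wooders 1982), and equilibria exist with a continuum of agents (Azevedo, Weyl, and White 2013).

In this article we use a feature that the hours of a power market have and general goods lack: a technology that is available now is also available an hour later. We assume this invariance, one good per hour, arbitrary linear costs, and the possibility of adjusting a single hour. Theorem 1 then characterizes guaranteed existence for mixed-integer participants when unit hourly bids are available. Theorem 2 shows that a finite catalogue needs either a bounded or an exponential number of replicas, with nothing in between.

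Three of the four families in our list are familiar:

- The storage family consists of strong substitutes (Milgrom and Strulovici 2009).
- The block family gives interval matrices, as in consecutive games (Greenberg and Weber 1986).
- The two-hour family gives bidirected graphs, which are known to be half-integral (Appa and Kotnyek 2006).

The fourth family describes runs of a fixed length that may be postponed by one hour. The main work is to prove that the list is complete.

The closest classification under translation symmetry that we know is that of balanced Cayley graphs on finite abelian groups by Morris, Spiga, and Webb (2010). It concerns a single $0/1$ pattern, and the first step of our classification resembles its search for chordless cycles. Lemmas 2 and 3 adapt arguments from the proofs of the unimodularity theorem. The gain used in Section 4 is a circuit imbalance in the sense of Ekbatani, Natura, and Végh (2022).

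## 2. Existence of linear prices in time-invariant markets

Hours are integers. We identify a finitely supported vector $(w_t)$ with the Laurent polynomial $\sum_t w_ts^t$, so that multiplication by $s$ is a delay of one hour.

A *technology* is a nonempty bounded set $X$ of points $z=(x,p)$, defined by rational linear constraints and the integrality of some coordinates. The output $p$ is indexed by a finite window of hours, and $x$ collects the auxiliary variables. The polytope $P=\operatorname{conv}X$ is the complete linear description. A *participant* has a technology and an arbitrary cost vector $c$, and at prices $\pi$ solves
$$\max\{\pi^\top p-c^\top z : z\in X\}.\tag{1}$$

**Definition 1** (Market). A *market* with horizon $T$ consists of finitely many participants with windows in $\{1,\dots,T\}$ and a demand $d\in\mathbb Z^T$. It is *feasible* if there are $z_n\in X_n$ with
$$\sum_n p_n=d.\tag{2}$$
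An *equilibrium* consists of prices $\pi$ and optimal solutions of the problems (1) that satisfy (2). The *$r$-fold replica* has $r$ copies of every participant and demand $rd$.

The relaxed central planner's problem is
$$\min\Big\{\sum_n c_n^\top z_n : z_n\in P_n,\ \sum_n p_n=d\Big\}.\tag{3}$$

**Proposition 1** (Hümbs, Martin, and Schewe 2022, Theorem 1). *A market has an equilibrium if and only if (3) has an optimal solution with $z_n\in X_n$ for all $n$.*

An edge of $P$ is *divisible* if all integer coordinates are constant along it. Otherwise it is *indivisible* and contains only finitely many points of $X$. We assume throughout that $p$ is integral at the vertices of $P$ and at the points of $X$ on indivisible edges. For finitely many technologies this is only a choice of the unit of energy.

If the output changes along an edge, the change is a multiple of $s^tf$ for a unique polynomial $f$ with constant term $1$. We call $f$ the *shape* of the edge and the polynomials $s^tf$, $t\in\mathbb Z$, *shifted shapes*.

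**Definition 2** (Catalogue). A *catalogue* $\mathcal C$ is a set of technologies that is closed under time shifts and whose set $D$ of shapes contains $1$. It is *finite* if it has finitely many members up to shifts. It is *effectively convex* if no indivisible edge changes the output.

All markets below use technologies from $\mathcal C$. For $y=\pm s^m$ with $m\ge1$, write $[k]_y=1+y+\dots+y^{k-1}$. We define four families of shapes:
$$\begin{aligned}
\mathcal S_y&=\{1\}\cup\{1-y^k:k\ge1\}&&\text{(storage)},\\
\mathcal B_y&=\{[k]_y:k\ge1\}&&\text{(blocks)},\\
\mathcal R_{y,b}&=\{1,\ [b]_y,\ 1-y^b\},\quad b\ge3&&\text{(runs)},\\
\mathcal W&=\{1\}\cup\{1\pm s^k:k\ge1\}&&\text{(two hours)}.
\end{aligned}$$
Note that $\mathcal S_y\subset\mathcal W$. We call $D$ *tame* if it is contained in one of these families, and *wild* otherwise.

The *fibre* of $P$ over $\bar p$ is $\{(x,p)\in P:p=\bar p\}$. A technology is *hole-free* if all vertices of its fibres over integral vectors lie in $X$. This holds for every technology given by a totally unimodular matrix and an integral right-hand side. A *unit hourly bid* is the one-hour technology $\{0,1\}$ or $[0,1]$.

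**Theorem 1.** *Let the catalogue $\mathcal C$ contain a unit hourly bid. Every feasible market, of every horizon, has an equilibrium if and only if one of the following holds.*

1. *$\mathcal C$ is effectively convex.*
2. *All technologies are hole-free, and $D$ is contained in one family $\mathcal S_y$, $\mathcal B_y$ or $\mathcal R_{y,b}$.*
3. *All technologies are hole-free, $D\subseteq\mathcal W$, and every indivisible edge changes the output in at most one hour.*

The second theorem needs no hole-freeness, so it covers participants of different sizes. For a feasible market, consider the least $r$ for which the $r$-fold replica has an equilibrium. Let $\rho(T)$ be the supremum of this number over all feasible markets with horizon $T$.

**Theorem 2.** *Let $\mathcal C$ be a catalogue that is not effectively convex.*

*(a) If $D$ is tame and $\mathcal C$ is finite, there is a single $r$ such that the $r$-fold replica of every feasible market, of every horizon, has an equilibrium.*

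*(b) If $D$ is wild, there is $\alpha>0$ with $\rho(T)\ge2^{\alpha T}$ for all large $T$. If in addition $\mathcal C$ is finite, then $\rho(T)=2^{\Theta(T)}$.*

## 3. Catalogues for which solutions exist

We begin with three totally unimodular technologies.

**Example 1.** A lossless storage with integral bounds on its output and level has shapes in $\mathcal S_s$. A generator with integral bounds on $p_t$ and on $p_t-p_{t-1}$ has shapes in $\mathcal B_s$. A process that delivers one unit for $b\ge3$ consecutive hours, starting at $t$, at $t+1$, or not at all, has the shapes $[b]_s$ and $1-s^b$, which lie in $\mathcal R_{s,b}$. By Theorem 1, each of these three kinds guarantees an equilibrium when traded together with unit hourly bids.

Recall that interval matrices and incidence matrices of directed graphs are totally unimodular (Schrijver 1986, Chapter 19). We also use the following criterion.

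**Theorem 3** (Ghouila-Houri 1962). *A matrix is totally unimodular if and only if every subset of its rows can be signed so that the signed sum has entries in $\{0,\pm1\}$.*

**Lemma 1.** *(a) A matrix whose columns are shifted shapes from one family $\mathcal S_y$, $\mathcal B_y$ or $\mathcal R_{y,b}$ is totally unimodular.*

*(b) Let $g_j$ be linearly independent shifted shapes from $\mathcal W$, and let $\sum_j\lambda_jg_j$ be integral. Then all $2\lambda_j$ are integers, and $\lambda_j$ is an integer if $g_j$ has a single term.*

*Proof.* (a) Let $y=\epsilon s^m$ with $\epsilon=\pm1$. The matrix decomposes according to the residues of the hours modulo $m$. After multiplying the row of hour $jm+i$, $0\le i<m$, by $\epsilon^j$ and changing column signs, we may assume $y=s$. Then $\mathcal S_s$ gives an incidence matrix with additional unit columns, and $\mathcal B_s$ gives an interval matrix.

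For $\mathcal R_{s,b}$, split a given finite set of hours into maximal progressions $t,t+b,\dots,t+kb$. Associate with such a progression the interval $\{t-b+1,\dots,t+kb\}$. The support of $s^j[b]_s$ contains exactly one hour of the progression if $j$ lies in this interval, and none otherwise.

By Theorem 3 for interval matrices, the intervals can be signed so that their signed count at every $j$ lies in $\{0,\pm1\}$. Give each hour the sign of its interval. This satisfies the criterion for the columns $s^j[b]_s$. It also does so for the columns $s^j(1-s^b)$, since chosen hours at distance $b$ have the same sign. Unit columns impose no condition.

(b) Regard the $g_j$ as edges and half-edges of a graph on the hours. By independence, each component is a tree with at most one additional edge or half-edge. Repeatedly remove an element that is the only one incident with some hour. Its coefficient is an integer, so the remaining sum stays integral. In the end only disjoint cycles remain, and a nonsingular cycle has determinant $\pm2$. ∎

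**Lemma 2.** *Let $(z_n)$ be an optimal solution of (3).*

*(a) If each $z_n$ is an average of $r$ points of $X_n$, the $r$-fold replica has an equilibrium.*

*(b) If $(z_n)$ is a vertex, then each $z_n$ is a vertex of its fibre, and*
$$z_n=\bar z_n+\sum_j\lambda_{nj}\xi_{nj}.$$
*Here $\bar z_n$ is a vertex of $P_n$, and the $\xi_{nj}$ are edge directions of $P_n$ whose output parts $g_{nj}$ are shifted shapes. The $g_{nj}$ are linearly independent, and $\sum_{n,j}\lambda_{nj}g_{nj}$ is integral.*

*Proof.* (a) Averaging over copies shows that the optimal value of (3) for the replica is $r$ times the original value. The given points attain it, so Proposition 1 applies.

(b) Let $\Phi_n$ be the smallest face of $P_n$ containing $z_n$. Choose a vertex $\bar z_n$ of $\Phi_n$ and a basis $\xi_{nj}$ of its direction space consisting of edge directions.

A linear dependence among the output parts of all $\xi_{nj}$ would let us perturb $(z_n)$ in both directions within (3). Hence these output parts are independent, and we can scale them to shifted shapes. For the same reason, $z_n$ is a vertex of its fibre. Finally, $\sum_{n,j}\lambda_{nj}g_{nj}=d-\sum_n\bar p_n$ is integral. ∎

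*Proof of sufficiency in Theorem 1.* Take an optimal vertex of (3) and write it as in Lemma 2(b). We show that $z_n\in X_n$.

In case 1, all $\xi_{nj}$ belong to divisible edges, so $z_n$ has the same integer coordinates as $\bar z_n$.

In case 2, all $\lambda_{nj}$ are integers by Lemma 1(a). Thus $p_n$ is integral, and hole-freeness gives $z_n\in X_n$.

In case 3, only the indivisible edges affect the integer coordinates. If $\xi_{nj}$ belongs to such an edge, then $g_{nj}$ has a single term, and $\lambda_{nj}$ is an integer by Lemma 1(b). Start at the endpoint of this edge with the lower output and move by $\xi_{nj}$. The point reached is a vertex of a fibre over an integral vector, so it lies in $X_n$. Hence $\xi_{nj}$ is integral in the integer coordinates, and so is $z_n$. ∎

*Proof of Theorem 2(a) and of the upper bound in Theorem 2(b).* Let $D$ be tame. By Lemmas 1 and 2(b), at an optimal vertex each $z_n$ is a vertex of a fibre over a half-integral vector. Up to shifts, a finite catalogue has finitely many such points. Each is a rational convex combination of vertices of its polytope. A common denominator $r$ of all these combinations works by Lemma 2(a).

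For an arbitrary finite catalogue, write (3) in terms of convex weights on the vertices of the $P_n$, and take a basic optimal solution. Fix one vertex of positive weight for each participant. The output differences between the other vertices of positive weight and the fixed ones are linearly independent integral vectors. Their norms are at most a constant $K\ge1$ that depends only on $\mathcal C$. By Cramer's rule and Hadamard's inequality, all weights have a common denominator of at most $K^T$. Thus $\rho(T)\le K^T$. ∎

## 4. Catalogues for which solutions fail to exist

The following example shows the mechanism.

**Example 2.** The shapes of a storage and of a three-hour block satisfy
$$\tfrac12(1-s)+\tfrac12(1+s+s^2)=1+\tfrac12s^2.$$
If both are marginal, an additional unit of demand in hour $0$ creates a surplus of $1/2$ in hour $2$. By time invariance the pattern can be repeated. An imbalance of $2^{-k}$ then reaches hour $2k$, where it can be assigned to an indivisible decision.

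We first turn every such pattern into a market, and then show that every wild set of shapes contains one.

### 4.1. From amplifiers to markets

Since $1\in D$, some edge changes the output of a single hour by an integer $\beta\ge1$. If $\mathcal C$ contains a unit hourly bid, we take $\beta=1$.

**Lemma 3.** *Let $g_0,\dots,g_k$ be shifted shapes with $s^t=\sum_i\lambda_ig_i$. Suppose that $g_0$ belongs to an indivisible edge and is not in the span of $g_1,\dots,g_k$. Then there is a feasible market whose $r$-fold replica has an equilibrium only if $r\beta\lambda_0\in\mathbb Z$.*

*Proof.* For each $i$ choose a technology with an edge $E_i$ along which the output changes by a multiple of $g_i$, with $E_0$ indivisible. Choose costs that are minimized exactly on $E_i$. As base point take the endpoint from which the output can move in the direction $\lambda_ig_i$, or either endpoint if $\lambda_i=0$. Form a group of enough such participants that together they can move by $\beta\lambda_ig_i$.

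Add one reserve participant with an edge that changes the output by $\beta s^t$. Its base point is the lower endpoint, and its costs are minimized only there. Let the demand be the sum of all base outputs plus $\beta s^t$, and shift the whole market so that its first hour is $1$.

The market is feasible, because the reserve participant can supply the additional demand. In (3), the groups can supply it instead, with every participant at minimal cost. Hence, in every replica, all optimal solutions of (3) keep the reserve at its base point and group $i$ on $E_i$.

If group $i$ moves by $\mu_ig_i$ in total, then $\sum_i\mu_ig_i=r\beta s^t$, and so $\mu_0=r\beta\lambda_0$. Points of the technology on $E_0$ have integral output, and the first coefficient of $g_0$ is $1$. An equilibrium therefore requires $\mu_0\in\mathbb Z$. ∎

**Definition 3** (Amplifier). An *amplifier* is a hyperplane $V\subset\mathbb R^{\{0,\dots,\tau\}}$, $\tau\ge1$, that is spanned by shifted shapes from $D$ and has a normal vector $\nu$ with $\nu_\tau=1$ and $\nu_0\notin\{0,\pm1\}$. We call $\gamma=\nu_0$ its *gain*.

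**Lemma 4.** *If $D$ has an amplifier and $\mathcal C$ is not effectively convex, then $\rho(T)\ge2^{\alpha T}$ for some $\alpha>0$ and all large $T$.*

*Proof.* We have $1-\gamma s^\tau\in V$. Hence $V_k=\sum_{j=0}^{k-1}s^{j\tau}V$ contains $1-\gamma^ks^{k\tau}$.

The vectors $\gamma^{-j}s^{j\tau}\nu$ agree at the hours where their windows meet. Gluing them gives a vector $\nu'$, supported in $\{0,\dots,k\tau\}$, that is orthogonal to $V_k$ and nonzero at $0$ and at $k\tau$. Let $f$ be the shape of an indivisible edge, with degree $\delta$ and leading coefficient $a$.

- If $|\gamma|<1$, put $g_0=s^{k\tau}f$ and enlarge $V_k$ by the vectors $s^t$ with $k\tau<t\le k\tau+\delta$. Modulo the enlarged space, $1\equiv\gamma^kg_0$.
- If $|\gamma|>1$, put $g_0=s^{-\delta}f$ and enlarge $V_k$ by the vectors $s^t$ with $-\delta\le t<0$. Modulo the enlarged space, $s^{k\tau}\equiv a^{-1}\gamma^{-k}g_0$.

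In both cases $\nu'$ is orthogonal to the enlarged space but not to $g_0$. Lemma 3 applies with a nonzero $\lambda_0$ that decreases exponentially in $k$, and it forces $r\ge1/(\beta|\lambda_0|)$. A fixed finite set of technologies suffices up to shifts, so the horizon is $k\tau+O(1)$. Since $\rho$ is nondecreasing, the claim follows. ∎

### 4.2. Shapes without amplifiers

In this subsection we assume that $D$ has no amplifier, and we prove that $D$ is tame.

**Lemma 5.** *Let $g_1,\dots,g_k$ be shifted shapes supported on nonnegative hours. Let $Q\ni0$ be a set of $k$ nonnegative hours on which their coefficient matrix is nonsingular. Let $w$ be the linear combination of the $g_i$ that equals $1$ at hour $0$ and vanishes on the rest of $Q$. Then $w_t\in\{0,\pm1\}$ for every $t>\max Q$.*

*Proof.* Every shape $h$ of degree $\delta\ge1$ has leading coefficient $\pm1$, since otherwise $h,s,\dots,s^{\delta-1}$ span an amplifier.

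Suppose $w_t\ne0$. Among the shapes of the $g_i$, let $h$ have the largest degree $\delta$, and let $a$ be its leading coefficient. Every $g_i$ meets $Q$ and so begins before $t$. Thus $\delta\ge1$, and all $g_i$ vanish from hour $\tau=t+\delta$ on.

Consider the $g_i$, the vector $s^th$, and the vectors $s^j$ with $0\le j<\tau$ and $j\notin Q\cup\{t\}$. These are $\tau$ vectors whose restrictions to the hours $0,\dots,\tau-1$ are independent. They therefore span a hyperplane with a normal satisfying $\nu_\tau=1$. The hyperplane contains $w-w_ts^th$, and hence $1-w_tas^\tau$. So $\nu_0=w_ta$, which implies $w_t=\pm1$. ∎

A *cascade* is a finite set of at least two hours, called nodes, in which every node except the last is labelled by a shape. A node $t$ with label $f$ has an arc of weight $-f_{t'-t}$ to each later node $t'$ with $f_{t'-t}\neq0$. The *value* is the sum, over all directed paths from the first to the last node, of the products of their weights. We write $(0{:}F,\ 1{:}G,\ 3)$ for the cascade with nodes $0,1,3$ and labels $F,G$.

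Shift the first node to hour $0$, shift each label to its node, and let $Q$ be the set of labelled nodes. The matrix in Lemma 5 is then unit triangular. Forward substitution shows that the entry of $w$ at the last node is minus the value. Therefore
$$\text{every cascade has value }0,\ 1\text{ or }-1.\tag{4}$$

**Lemma 6.** *Every shape in $D$ has the form $[k]_y$.*

*Proof.* Let $f=\sum_ja_js^j$ have degree $\delta\ge1$ and support $A$. All nodes in this proof are labelled $f$.

The nodes $0,j$ show that $a_j\in\{0,\pm1\}$. The nodes $0,i,i+j$ give the value $a_ia_j-a_{i+j}$. So $a_{i+j}=a_ia_j$ whenever $i,j,i+j\in A$. It remains to show that $A$ is an arithmetic progression.

Let $0<i<j$ lie in $A$, with $i+j>\delta$. If $j-i\notin A$, the nodes $0,i,j,i+j$ give the value $2a_ia_j$, contrary to (4). Thus $j-i\in A$. Taking $j=\delta$ yields $A=\delta-A$. If instead $i+j<\delta$, we apply the same argument to $\delta-j$ and $\delta-i$, and again obtain $j-i\in A$.

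Let $m$ be the least positive element of $A$. We are done if $\delta\in\{m,2m\}$. Otherwise, every $j\in A$ with $m<j<\delta-m$ satisfies $j-m\in A$. Therefore
$$A=\{0,m,\dots,hm,\ \delta-m,\ \delta\}\qquad\text{with }h\ge1\text{ and }hm<\delta-m.$$
If $h\ge2$, symmetry gives $hm=\delta-2m$, and $A$ is a progression.

If $h=1$, then $A=\{0,m,n,m+n\}$ with $n>m$. Suppose $n\ne2m$, so that neither $n-m$ nor $2m$ lies in $A$. On the nodes $0,\ m,\ n,\ 2m+n,\ m+2n,\ 2m+2n$, the arcs form exactly the two paths
$$0\to m\to2m+n\to2m+2n,\qquad 0\to n\to m+2n\to2m+2n.$$
Both have weight $-a_ma_na_{m+n}$, contrary to (4). ∎

Suppose that $D$ contains $F=[b]_y$ with $b\ge3$ and $y=\epsilon s^m$. Consider a cascade whose first node is $0$ and which has $m$ as a labelled node. We may add a node $-(b-2)m$ with label $F$. Its only arcs lead to $0$ and $m$, with weights $-\epsilon^{b-2}$ and $-\epsilon^{b-1}$. So (4) also holds for the *forked value*, by which we mean the path sum from $0$ plus $\epsilon$ times the path sum from $m$.

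**Lemma 7.** *Let $F=[b]_y$ and $G=[k]_{y'}$ lie in $D$, with $b\ge3$ and $k\ge2$. Then $y'=y$ or $G=1-y^b$.*

*Proof.* Write $y=\epsilon s^m$ and $y'=\eta s^n$. We first show that the following two conditions cannot both hold:

(A) The support of $G$ contains neither $m$ nor $2m$.

(B) $m\nmid n$ or $n>bm$.

Suppose they do, and consider the nodes $0{:}G,\ m{:}F,\ 2m{:}G,\ n{:}F$ with last node $2m+n$. They are distinct by (A).

- The only arc from $0$ leads to $n$. This follows from (A), since $2m+n$ in the support of $G$ would put $2m$ there too.
- The only arc from $2m$ leads to $2m+n$.
- By (B), the only arcs from the nodes labelled $F$ are $m\to2m$ and $n\to2m+n$.

The forked value is $(-\eta)(-\epsilon^2)+\epsilon(-\epsilon)(-\eta)=2\eta$, a contradiction.

For $k=2$ this implies $m\mid n$. For $k\ge3$ the claim is that $y'=y$, so we may exchange $F$ and $G$. If neither of $m,n$ divides the other, then $n\nmid2m$ or $m\nmid2n$, and (A) and (B) hold for one of the two orders. We may thus assume $m\mid n$ in all cases.

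Now only hours divisible by $m$ are needed. Substituting $s$ for $y$ changes the quantities in (4) and Lemma 5 only by signs. So we assume $F=[b]_s$, and again write $y'=\eta s^n$. All arcs of $F$ have weight $-1$. We exclude five cases.

1. *$n>b$.* Then (A) and (B) hold.
2. *$\eta=1$ and $2\le n\le b$.* The cascade $(0{:}G,\ 1{:}F,\ n)$ has forked value $-2$.
3. *$\eta=-1$ and $n\le b-2$.* The cascade $(0{:}F,\ 1{:}G,\ n+1)$ has value $-2$.
4. *$\eta=-1$ and $n=b-1$.* Apply Lemma 5 to $F,G,sG$ and $Q=\{0,1,n\}$. The restrictions to $Q$ are $(1,1,1)$, $(1,0,-1)$ and $(0,1,0)$. Hence $w=\frac12(F+G-sG)$ and $w_{n+1}=\frac12$.
5. *$\eta=-1$, $n=b$ and $k\ge3$.* The cascade $(0{:}G,\ 1{:}F,\ 2{:}F,\ b+1{:}F,\ 2b)$ consists of the arc $0\to2b$ and the path $1\to2\to b+1\to2b$. Both have weight $-1$, so the forked value is $-2$.

What remains is $\eta=n=1$, that is $y'=y$, or else $\eta=-1$, $n=b$ and $k=2$, that is $G=1-y^b$. ∎

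**Lemma 8.** *The set $D$ is tame.*

*Proof.* If no shape has more than two terms, then $D\subseteq\mathcal W$ by Lemma 6. Otherwise $D$ contains some $F=[b]_y$ with $b\ge3$, and Lemma 7 gives $D\subseteq\mathcal B_y\cup\{1-y^b\}$.

Suppose that $G=1-y^b$ lies in $D$. If $[k]_y\in D$ with $k\ge3$, then Lemma 7 applied to $[k]_y$ and $G$ gives $k=b$.

It remains to exclude $H=1+y$. As before we may assume $y=s$. The cascade $(0{:}G,\ 1{:}H,\ 2{:}F,\ b)$ consists of the arc $0\to b$ and the path $1\to2\to b$, both of weight $1$. Its forked value is $2$, a contradiction. Hence $D\subseteq\mathcal R_{y,b}$. ∎

### 4.3. Completing the proofs

*Proof of the lower bound in Theorem 2(b).* By Lemma 8, a wild set of shapes has an amplifier. Now apply Lemma 4. ∎

For Theorem 1 we need a fact about signed graphs, proved by the usual balance argument (Harary 1953).

**Lemma 9.** *Let $D\subseteq\mathcal W$ be contained in no $\mathcal S_y$, and let $g_0\in D$ have two terms. Then there are linearly independent shifted shapes $g_0,\dots,g_k$ with $1=\sum_i\lambda_ig_i$ and $|\lambda_i|=\frac12$ for all $i$.*

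*Proof.* Let $m$ be the greatest common divisor of the positive degrees in $D$. Form a graph on $m\mathbb Z$ by joining $t$ and $t+n$ with an edge of sign $\sigma$ for every shape $1-\sigma s^n\in D$. This graph is connected.

Suppose all cycles have positive sign product. Then the signs of walks from $0$ define a homomorphism $\chi\colon m\mathbb Z\to\{\pm1\}$, and $D\subseteq\mathcal S_y$ for $y=\chi(m)s^m$. So there is a negative cycle.

We claim that there is one through the edge $g_0$. If all two-term shapes have the same degree, both signs occur, and two parallel edges form such a cycle.

Otherwise the graph has no cut vertex. Indeed, neighbours $a\ne\pm a'$ of $0$ are joined through $a+a'$, so all neighbours of $0$ stay connected when $0$ is removed. Take a negative cycle that does not contain $g_0$. By Menger's theorem, two disjoint paths join the ends of $g_0$ to it, meeting it only at their last vertices. The two arcs of the cycle between these vertices have opposite signs, so one of them completes a negative cycle through $g_0$.

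The shifted shapes on a negative cycle have determinant $\pm2$, so they represent the unit vector at its vertex $0$. The equations at the other vertices make all $|\lambda_i|$ equal. The equation at $0$ then gives $|\lambda_i|=\frac12$. ∎

*Proof of necessity in Theorem 1.* Suppose that every feasible market has an equilibrium and that $\mathcal C$ is not effectively convex.

Let $z=(x,p)$ be a vertex of a fibre over an integral vector, and let $\Phi$ be the smallest face containing $z$. Then $z$ is the only point of $\Phi$ with output $p$. Take a participant whose costs are minimized exactly on $\Phi$, and let $\bar p$ be the output at a vertex of $\Phi$.

Add unit hourly bids, each strictly preferring the output $0$ or the output $1$, that can together make up the difference $p-\bar p$ by deviating. Let the demand be $p$ plus their preferred outputs. This market is feasible, and the unique optimal solution of (3) uses $z$. Hence $z\in X$, and all technologies are hole-free.

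By Theorem 2(b), $D$ is tame. If case 2 fails, then $D\subseteq\mathcal W$ and $D$ lies in no $\mathcal S_y$. If an indivisible edge had a two-term shape, Lemmas 9 and 3 with $\beta=r=1$ would give a feasible market without an equilibrium. So case 3 holds. ∎

The proofs also answer a question about matrices alone.

**Corollary 1.** *Let $D\ni1$ be a set of real polynomials with constant term $1$. All matrices whose columns are shifts of members of $D$ are totally unimodular if and only if $D$ is contained in one family $\mathcal S_y$, $\mathcal B_y$ or $\mathcal R_{y,b}$.*

*Proof.* Sufficiency is Lemma 1(a). Conversely, total unimodularity excludes amplifiers by Cramer's rule, and it excludes the conclusion of Lemma 9. Lemmas 5–9 use only the set $D$, so they give the claim. ∎

## 5. Power plants with min-up/min-down constraints

We now consider the plants of Hümbs, Martin, and Schewe (2022, Section 4.3), but with arbitrary costs as in (1). A plant has a capacity $\kappa\ge1$ and a minimal output $q\kappa$ with $q\in[0,1]$, both integers. Its binary variables $u_t,v_t$ satisfy
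$$v_t\ge u_t-u_{t-1},\qquad q\kappa u_t\le p_t\le\kappa u_t,$$
where $u=0$ before the window. Within the window, the plant stays on for at least $L$ hours after a start and off for at least $l$ hours after a stop.

**Corollary 2.** *Let $\mathcal C$ consist of plants of given types $(\kappa,q,L,l)$ on all windows.*

*(a) Suppose that $q=L=l=1$ for all types. If all capacities divide $r$, the $r$-fold replica of every feasible market has an equilibrium. If all capacities are equal, every feasible market has one itself.*

*(b) If some type has $q<1$, $L>1$ or $l>1$, then $\rho(T)\ge2^{\alpha T}$ for some $\alpha>0$ and all large $T$.*

*Proof.* (a) The constraints on $(u,v)$ are totally unimodular, so they describe $P$. After eliminating $v$, the equations of a face fix some of the values $u_t$ and some of the differences $u_t-u_{t-1}$. Hence $D\subseteq\mathcal B_s$.

By Lemmas 1 and 2, all outputs are integral at an optimal vertex of (3). For each participant, $ru$ is therefore integral. Since its solution is a vertex of its fibre, each $v_t$ equals $1$ or $\max\{0,u_t-u_{t-1}\}$.

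For $i=1,\dots,r$, switch the plant on in those hours in which $u_t\ge i/r$, and define each $v_t$ by the same alternative as before. These $r$ feasible schedules average to the given one, so Lemma 2(a) applies. For equal capacities, feasible demands are multiples of $\kappa$, and we may rescale to $\kappa=r=1$.

(b) We obtain faces by making valid inequalities tight, using a window that contains all hours mentioned in its interior.

For $k\ge L$, impose $u_t=0$ outside $\{1,\dots,k\}$. Impose $v_t=0=u_t-u_{t-1}$ for $2\le t\le k$, and $v_t=1$ elsewhere. Fix each $p_t$ at one of its two bounds. Exactly two feasible points remain. They form an indivisible edge whose output change can be any vector in $\{q\kappa,\kappa\}^k$. In particular $[k]_s\in D$ for all $k\ge L$, so $D$ can be tame only if $D\subseteq\mathcal B_s$.

If $q<1$, take $k\ge\max\{L,4\}$ and put only $p_2$ at its lower bound. The resulting shape is not in $\mathcal B_s$.

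For the remaining faces, fix $v\equiv1$ and $p=\kappa u$, and let $u$ vanish wherever it is not specified. Taking $u=1$ on $\{1,\dots,L\}$ and leaving $u_{L+1}$ free shows that $1\in D$.

- If $L>1$, take $u=1$ on $\{2,\dots,L\}$ and leave $u_1,u_{L+1}$ free. Their feasible values $(1,0),(0,1),(1,1)$ form a triangle with an edge of shape $1-s^L$.
- If $l>1$, take $u=1$ in the $L$ hours before hour $1$ and in the $L$ hours after hour $l+1$, and leave $u_1,u_{l+1}$ free. Their feasible values $(0,0),(1,0),(0,1)$ give an edge of shape $1-s^l$.

Neither shape lies in $\mathcal B_s$. So $D$ is wild in all three cases, and Theorem 2(b) applies. ∎

## 6. Conclusion

For time-invariant catalogues with one good per hour and unit hourly bids, we have determined exactly when linear prices exist for all costs and all feasible integral demands. For finite catalogues that permit a single-hour adjustment, replication either restores an equilibrium after a bounded number of copies or needs exponentially many in the worst case. For the plants of Section 5, startup costs alone fall on the first side when the capacities are bounded. A variable output range or a nontrivial min-up or min-down time puts them on the second.

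The negative results are worst-case statements, and their costs may vary from hour to hour. They are therefore consistent with the equilibria observed in computations and in auction data. We have not treated costs that are constant in time, several goods per hour, or catalogues without any single-hour adjustment.
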